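\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[proposition]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\bf Tail comparison for sums of negatively associated\\ random variables with unimodal marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,\dots,X_n$ be negatively associated random variables with sum $S_n$, and let $S_n^*$ be the sum of independent variables with the same marginal laws. Shao's theorem gives $\E f(S_n)\le\E f(S_n^*)$ for convex $f$. We show that if the marginals are unimodal (with a density, apart from a possible atom at the mode), then convexity can be replaced by monotonicity at the cost of an absolute constant:
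\[
\PP(S_n\ge x)\le C\,\PP(S_n^*\ge x)\qquad\text{for all $n$ and all real $x$}.
\]
The marginals may differ, and no moments are assumed. The inequality extends to densities that are unimodal up to a factor $D$, with $C$ depending only on $D$. For such marginals, every tail bound for $S_n^*$ passes to $S_n$ with the same level and the same exponent.
\end{abstract}

\section{Introduction}

Following Joag-Dev and Proschan \cite{JP}, random variables $X_1,\dots,X_n$ are called negatively associated (NA) if
\[
\E[f(X_i,i\in A)\,g(X_j,j\in B)]\le \E f(X_i,i\in A)\;\E g(X_j,j\in B)
\]
for all disjoint index sets $A,B$ and all bounded, coordinatewise nondecreasing $f,g$. By monotone convergence, the same holds for nonnegative nondecreasing $f,g$. The property is preserved by nondecreasing maps of single coordinates, by changing all signs, and by adjoining independent variables.

Many inequalities for independent sums have NA versions. Matu{\l}a \cite{Matula} proved one of Kolmogorov type; Su et al.\ \cite{Su} obtained moment inequalities; Shao \cite{Shao} established a convex comparison theorem; Christofides and Vaggelatou \cite{CV} extended it to supermodular functions; and Zhang \cite{Zhang} used it to derive Fuk--Nagaev, semi-exponential, Bernstein and Rio type bounds for maximal partial sums, with a constant factor lost in the exponent. Sharper comparisons are known in special situations. Tang \cite{Tang} showed that precise large deviations at levels of order at least $n$ are unaffected by negative dependence when the common tail is consistently varying. Chi et al.\ \cite{CRW} showed that negative dependence inflates the size of the Simes test by at most a constant factor.

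In this paper we compare the tail probabilities themselves. Let $X_1,\dots,X_n$ be NA. Let $X_1^*,\dots,X_n^*$ be independent of each other and of $X=(X_1,\dots,X_n)$, with $X_i^*$ distributed as $X_i$. Write
\[
S_n=\sum_{i=1}^nX_i\qquad\text{and}\qquad S_n^*=\sum_{i=1}^nX_i^*.
\]
Shao's theorem says that
\begin{equation}\label{shao}
\E f(S_n)\le \E f(S_n^*)
\end{equation}
for convex $f$, provided the expectations exist. So a tail bound for $S_n^*$ carries over to $S_n$ if it has a proof by Markov's inequality with a convex function. The arguments of Pinelis \cite{Pinelis} and Bentkus \cite{Bentkus} turn (\ref{shao}) into a bound on $\PP(S_n\ge x)$ by $e$ times the least log-concave majorant of the tail of $S_n^*$. This is the closest earlier result known to us. It gives a tail comparison when the marginal tails are log-concave. In general the majorant can be far larger than the tail, and for a heavy right tail it is identically $1$.

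Let $D\ge1$. We call a law \emph{$D$-unimodal} with mode $a$ if, apart from a possible atom at $a$, it has a density $f$ such that
\begin{equation}\label{uni}
f(y)\le Df(z)\qquad\text{whenever $z$ lies strictly between $a$ and $y$.}
\end{equation}
For $D=1$ this is unimodality in Khinchin's sense. It covers the normal, gamma, Weibull, lognormal, Pareto, Student and stable laws. Every positive continuous density on $\mathbb R$ that is monotone near $\pm\infty$ is $D$-unimodal for some $D$.

Our main result, Proposition \ref{main}, is that if every $X_i$ is $D$-unimodal, then
\begin{equation}\label{goal}
\PP(S_n\ge x)\le C_D\,\PP(S_n^*\ge x)\qquad\text{for all } x\in\mathbb R,
\end{equation}
where $C_D$ depends only on $D$. The modes, scales and tails of the summands are arbitrary. Thus a bound for $S_n^*$ transfers however it was proved, and (\ref{goal}) also applies in ranges where the order of $\PP(S_n^*\ge x)$ is unknown. The result concerns $S_n$ and not $\max_{k\le n}S_k$, and (\ref{uni}) excludes nondegenerate lattice laws.

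The proof examines the summands truncated at each dyadic level. At some levels the tilted independent sum is smooth, or the tilt is weak, and then (\ref{shao}) loses only a constant. At the other levels we choose one summand, with weight proportional to the cube of its positive part, and make it independent of the rest at the cost of a factor $e$. Integrating it out replaces the indicator of $\{S_n\ge x\}$ by a convex function of the remaining sum. We then show that the costs of all these levels add up to $O(\PP(S_n^*\ge x))$.

\section{Deviation inequalities}

In this section, $c$ and $C$ denote positive constants that depend only on $D$ and may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$. We use Harris's inequality \cite{EPW}: a nondecreasing and a nonincreasing function of independent variables have nonpositive covariance. We begin with two lemmas. Part (i) of the first is a special case of \cite{CV}.

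\begin{lemma}\label{na}
Let $X_1,\dots,X_n$ be NA, with arbitrary marginals.

(i) If $h_1,\dots,h_n$ are nonnegative and nondecreasing and $t\in\mathbb R$, then
\[
\E\Big[(S_n-t)_+\prod_jh_j(X_j)\Big]\le \E\Big[(S_n^*-t)_+\prod_jh_j(X_j^*)\Big].
\]

(ii) Let $X^{(i)}$ be $X$ with $X_i$ replaced by $X_i^*$. If $\Psi\ge0$ is measurable and coordinatewise nondecreasing, then $\E\Psi(X)\le e\,\E\Psi(X^{(i)})$.
\end{lemma}

\begin{proof}
(i) We have $(S_n-t)_+=\int\one\{X_1>r\}\one\{S_n-X_1>t-r\}\,dr$. By NA, applied for each $r$, replacing $X_1$ by $X_1^*$ cannot decrease the expectation. The new family is NA, so we may repeat this for $X_2,\dots,X_n$.

(ii) Take $i=1$ and let $Q(u)=\inf\{y:\PP(X_1>y)\le u\}$. Let $\xi$ be uniform on $(0,1)$ and independent of $X$. Let $U$ be the value of $\PP(X_1>y)+\xi\PP(X_1=y)$ at $y=X_1$. Then $U$ is uniform, $X_1=Q(U)$ a.s., and $\PP(U\le u\mid X)$ is a nondecreasing function of $X_1$. Since $Q$ is nonincreasing and $\int_{U/e}^Udu/u=1$,
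\[
\Psi(X)\le\int_0^1\one\{U\le eu\}\,\Psi(Q(u),X_2,\dots,X_n)\,\frac{du}u.
\]
By NA, the expectation of the right side is at most $e\int_0^1\E\Psi(Q(u),X_2,\dots,X_n)\,du$.
\end{proof}

\begin{lemma}\label{be}
There is an absolute constant $K_0$ with the following property. Let $W$ be a finite sum of independent variables $\xi_j$ with $\E|\xi_j-\E\xi_j|^3\le\rho\Var\xi_j<\infty$, where $\rho>0$. Let $W$ have mean $\mu$ and variance $s^2$, and let $h\ge K_0\rho$. Then
\begin{align}
\PP(|W-y|\le h)&\le \frac{Ch}{h+s}\Big(1+\frac{|y-\mu|}{h+s}\Big)^{-2}&&\text{for all }y,\label{up}\\
\PP(|W-y|\le h)&\ge \frac{ch}{h+s}&&\text{if }|y-\mu|\le s.\label{low}
\end{align}
\end{lemma}

\begin{proof}
If $s\le h/3$, both bounds follow from Chebyshev's inequality. Let $s>h/3$. The nonuniform Berry--Esseen inequality of Bikelis \cite{Bikelis} (see also \cite{CS}) gives
\[
|\PP(W\le\mu+sz)-\Phi(z)|\le C\rho s^{-1}(1+|z|)^{-3},
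\]
where $\Phi$ is the standard normal distribution function. For $z=(y-\mu)/s$, the normal measure of $[z-h/s,z+h/s]$ is at most $C(h/s)(1+|z|)^{-3}$, and it is at least $ch/s$ if $|z|\le1$. Both bounds follow when $K_0$ is large.
\end{proof}

\subsection{Bounds for truncated sums}

In Subsections 2.1--2.3, every $X_i$ is $D$-unimodal with mode $0$. We fix $x\in\mathbb R$ and put
\[
p=\PP(S_n^*\ge x).
\]
Call a law on a bounded interval \emph{flat} if it has a density whose supremum on the interval is at most $D$ times its infimum. A point mass is flat on a degenerate interval.

We use a variant of Khinchin's representation \cite[V.9]{Feller}. If $f$ satisfies (\ref{uni}) with $a=0$, then $\bar f(y)=\sup\{f(z):z/y\ge1\}$ is monotone on each half-line and $f\le\bar f\le Df$. Hence $\bar f$ is a.e.\ a superposition of indicators of segments with an endpoint at $0$. Multiplying by $f/\bar f$ writes $f$ as a superposition of flat densities. So we can construct independent pairs $(V_i,X_i^*)$, independent of $X$, such that given $V_i$ the law of $X_i^*$ is flat on the segment joining $0$ to $V_i$.

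For a level $b\ge0$, define a truncated variable $Y_i^*$ and an interval $I_i$ by
\[
(Y_i^*,I_i)=\begin{cases}
(X_i^*,\ \text{the segment joining $0$ to $V_i$})&\text{if } V_i\le2b,\\
(X_i^*,\ [0,b])&\text{if } V_i>2b,\ X_i^*\le b,\\
\big(b+b\frac{X_i^*-b}{V_i-b},\ [b,2b]\big)&\text{if } V_i>2b,\ X_i^*>b.
\end{cases}
\]
We show the dependence on $b$ only when needed. Let $\F$ be generated by all the pairs $(V_i,I_i)$. Given $\F$, the $Y_i^*$ are independent and flat on the $I_i$. Let $l_i$ be the length of $I_i$ and $\beta_i$ its right endpoint. Then
\begin{equation}\label{geom}
0\le\beta_i\le2\min(l_i,b),\qquad |Y_i^*|\le 2l_i,\qquad \min(X_i^*,b)\le Y_i^*\le\min(X_i^*,2b).
\end{equation}
Since $X_i$ has no atom in $(b,\infty)$, monotone rearrangement gives a nondecreasing function $g_{i,b}$ such that $Y_i=g_{i,b}(X_i)$ has the law of $Y_i^*$ and
\begin{equation}\label{g}
\min(y,b)\le g_{i,b}(y)\le\min(y,2b)\qquad\text{for all } y.
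\end{equation}
The $Y_i$ are NA. Put $T=\sum_iY_i$ and $T^*=\sum_iY_i^*$. Note that $T^*\le S_n^*$, and that $T=S_n$ when all $X_i\le b$.

For $\lambda>0$, let $\PP_\lambda$ have density $e^{\lambda T^*}/\E e^{\lambda T^*}$ with respect to $\PP$. The triples $(V_i,I_i,Y_i^*)$ remain independent under $\PP_\lambda$. Define the $\F$-measurable quantities
\begin{gather*}
Z(\lambda)=\E[e^{\lambda(T^*-x)}\mid\F],\qquad m(\lambda)=\E_\lambda[T^*\mid\F],\\
d_i(\lambda)=\min(l_i,1/\lambda),\qquad v(\lambda)=\sum_id_i(\lambda)^2 .
\end{gather*}
Under $\PP_\lambda(\cdot\mid\F)$, the law of $\beta_i-Y_i^*$ is within a factor $D$ of the exponential law of rate $\lambda$ conditioned on $[0,l_i]$. Therefore, for $k=1,2,3$,
\begin{equation}\label{mom}
\E_\lambda[(\beta_i-Y_i^*)^k\mid\F]\le Cd_i(\lambda)^k,\qquad
\Var_\lambda(Y_i^*\mid\F)\asymp d_i(\lambda)^2 .
\end{equation}
In particular,
\begin{equation}\label{der}
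(\log Z)'(\lambda)=m(\lambda)-x,\qquad m'(\lambda)=\Var_\lambda(T^*\mid\F)\asymp v(\lambda).
\end{equation}
Also, under $\PP_\lambda$, the variable $m(\lambda)$ is a sum of independent terms in $[-C/\lambda,2b]$. So we can fix $K\ge1$, depending only on $D$, such that Lemma \ref{be} applies
\begin{itemize}
\item[(a)] under $\PP_\lambda(\cdot\mid\F)$ to $T^*$ and to each $T^*-Y_i^*$, for all $h\ge K/\lambda$;
\item[(b)] under $\PP_\lambda$ to $m(\lambda)$, for all $h\ge K(b+1/\lambda)$.
\end{itemize}

Consider the equation
\begin{equation}\label{theta}
\E_\theta T^*=x+2K(b+1/\theta),\qquad\theta>0.
\end{equation}
Its left side is continuous, is at most $2nb$, and tends to the essential supremum of $T^*$ as $\theta\to\infty$. Hence either there is a solution, and we fix one, or $T^*\le x+2Kb$ a.s., and we put $\theta=\infty$. When $\theta<\infty$, set
\[
\ell=b+1/\theta,\qquad L=\theta\ell\ge1,\qquad \kappa=\theta^2\,\E_\theta v(\theta),\qquad \Gamma=\E e^{\theta(T^*-x)}.
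\]
Under $\PP_\theta$, the variable $\theta^2v(\theta)$ is a sum of independent $[0,1]$-valued terms, and its mean is $\kappa$.

\begin{proposition}\label{trunc}
There is $K_1\ge1$, depending only on $D$, such that the following holds whenever $\theta<\infty$.

(i) If $\kappa\ge K_1L^2$, then $\PP(T\ge x)\le Cp$.

(ii) If $\kappa\le K_1L^2$, then $\Gamma\le e^{CL}p$.
\end{proposition}

\begin{remark}
Call the level $b$ \emph{regular} if $\theta<\infty$ and either $\kappa\ge K_1L^2$ or $L\le100$. Otherwise call it \emph{singular}. By (\ref{shao}) we have $\PP(T\ge x)\le\Gamma$. So the proposition gives
\begin{equation}\label{reg}
\PP\big(S_n\ge x,\ \max_iX_i\le b\big)\le Cp\qquad\text{for every regular } b.
\end{equation}
The proof uses the classical combination of tilting and normal approximation, as in \cite{BR}, once given $\F$ and once for the conditional mean.
\end{remark}

\begin{proof}
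Let $M=m(\theta)$, and let $\sigma^2$ be its variance under $\PP_\theta$. Its mean is $x+2K\ell$. By (\ref{geom}) and (\ref{mom}), the $i$-th term of $M$ has absolute value at most $\beta_i+Cd_i(\theta)\le C\ell\theta d_i(\theta)$. Thus
\begin{equation}\label{sig}
\sigma\le C\ell\sqrt\kappa .
\end{equation}

(i) The constants in this part do not depend on $K_1$, which we take large. Put $\tau=\sqrt\kappa/\theta\ge\sqrt{K_1}\,\ell$ and $h=K/\theta$. By (\ref{sig}) and $L\le\sqrt\kappa$,
\begin{equation}\label{poly}
\frac{\tau}{\tau+\sigma}\ge\frac c{\sqrt\kappa},\qquad \frac1{\theta(\tau+\sigma)}\ge\frac c\kappa .
\end{equation}
By Chernoff's bound, the event $H=\{\kappa/2\le\theta^2v(\theta)\le2\kappa\}$ satisfies $\PP_\theta(H^c)\le2e^{-\kappa/8}$. On $H$, the standard deviation of $T^*$ under $\PP_\theta(\cdot\mid\F)$ lies between $c_1\tau$ and $C\tau$, for a constant $c_1\in(0,1)$. We take $K_1$ so large that $c_1\tau\ge4K\ell$.

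By (a) and (\ref{up}), on $H$ we have
\[
\PP_\theta(|T^*-y|\le h\mid\F)\le \frac{Ch}\tau\Big(1+\frac{|y-M|}\tau\Big)^{-2}.
\]
By (b), $M$ falls in any interval of length $2\tau$ with probability at most $C\tau/(\tau+\sigma)$. Summing over such intervals and using (\ref{poly}), we get
\[
\sup_y\PP_\theta(|T^*-y|\le h)\le\frac{Ch}{\tau+\sigma}+2e^{-\kappa/8}\le\frac C{\theta(\tau+\sigma)}.
\]
Consequently, by Lemma \ref{na}(i),
\begin{equation}\label{hinge}
\begin{aligned}
\PP(T\ge x)&\le\E\big(1+\theta(T^*-x)\big)_+\\
&=\Gamma\,\E_\theta\big[\big(1+\theta(T^*-x)\big)_+e^{-\theta(T^*-x)}\big]\le\frac{C\Gamma}{\theta(\tau+\sigma)}.
\end{aligned}
\end{equation}

By (b) and (\ref{low}), the event $H\cap\{|M-\E_\theta M|\le c_1\tau/2\}$ has $\PP_\theta$-probability at least $c\tau/(\tau+\sigma)-2e^{-\kappa/8}$. For large $K_1$, (\ref{poly}) shows that the second term is at most half the first. On this event $|x+h-M|\le c_1\tau$, so (a) and (\ref{low}) give $\PP_\theta(x\le T^*\le x+2h\mid\F)\ge ch/\tau$. Hence
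\[
p\ge\Gamma e^{-2K}\,\PP_\theta(x\le T^*\le x+2h)\ge\frac{c\,\Gamma}{\theta(\tau+\sigma)}.
\]
Together with (\ref{hinge}), this proves (i).

(ii) Now $K_1$ is fixed, and (\ref{sig}) gives $\sigma\le C\ell L$. By (b), $\PP_\theta(|M-\E_\theta M|\le K\ell)\ge c/L$. Moreover $\E_\theta v(\theta)\le K_1\ell^2$. By Markov's inequality, for a large constant $C'$, the event
\[
\{|M-\E_\theta M|\le K\ell,\ \ v(\theta)\le C'L\ell^2\}
\]
has $\PP_\theta$-probability at least $c/L$. On it, (a) gives $\PP_\theta(|T^*-M|\le K\ell\mid\F)\ge c/\sqrt L$. Therefore
\[
p\ge\Gamma e^{-4KL}\,\PP_\theta(x\le T^*\le x+4K\ell)\ge cL^{-3/2}e^{-4KL}\,\Gamma .
\]
Since $L\ge1$, this proves (ii).
\end{proof}

\subsection{Decoupling a large summand}

Let $\mathcal B=\{2^j:j\in\mathbb Z\}$ and $\|X_+\|_3=(\sum_i(X_i)_+^3)^{1/3}$. Put $\varphi(z)=z_+e^{12z}$. At a level $b\in\mathcal B$, define
\begin{gather*}
\alpha_i=\frac{\beta_i}b\,\one\{0\in I_i\}\in[0,2],\qquad \Delta_i=\frac{T^*-Y_i^*+\beta_i-x}{b},\\
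w_b=\sum_j(\beta_j/b)^3,\qquad R_b=\sum_i\alpha_i^2\,\E[\varphi(\Delta_i)\mid\F].
\end{gather*}
Note that $\alpha_i>0$ implies $I_i=[0,b\alpha_i]$ and $Y_i^*=X_i^*$.

\begin{proposition}\label{dec}
There is $c_0>0$, depending only on $D$, such that for every $b_0\ge0$,
\[
\PP\big(S_n\ge x,\ \|X_+\|_3>b_0\big)\le C\sum_{b\in\mathcal B,\ b>b_0}\E\big[e^{-c_0w_b}R_b\big].
\]
\end{proposition}

\begin{remark}
The factor $e^{-c_0w_b}$ prevents a configuration with many large summands from being counted once for each of them. Lemma \ref{na}(i) does not allow a decreasing factor by itself. We attach it to an increasing exponential, which is the origin of $e^{12z}$ in $\varphi$.
\end{remark}

\begin{proof}
Put $\psi_b(y)=(y_+/b)^3$ and $k_b(y)=y-b\psi_b(y)/12$. The function $k_b$ is nondecreasing on $(-\infty,2b]$, and $k_b\le k_{2b}$. By (\ref{g}), $g_{j,b}\le g_{j,2b}$. Hence the sets
\[
A_b=\Big\{z\in\mathbb R^n:\ \sum_jg_{j,b}(z_j)\ge x,\ \ \sum_jk_b(g_{j,b}(z_j))\ge x-b\Big\}
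\]
have nondecreasing indicators, and $A_b\subset A_{2b}$. For $y>0$, let $\langle y\rangle$ be the least element of $\mathcal B$ that is at least $y$. Set $\Psi_i(z)=0$ if $z_i\le0$, and otherwise
\[
\Psi_i(z)=\sum_{r\ge0}8^{-r}\,\one\big\{2^r\langle z_i\rangle>b_0,\ \ z\in A_{2^r\langle z_i\rangle}\big\}.
\]
Then $\Psi_i$ is coordinatewise nondecreasing. Since $\langle y\rangle\le2y$,
\[
\Psi_i(z)\le8\sum_{b\in\mathcal B,\ b>b_0}\psi_b(z_i)\,\one\{z_i\le b,\ z\in A_b\}.
\]

Suppose that $S_n\ge x$ and $\|X_+\|_3>b_0$, and let $b=\langle\|X_+\|_3\rangle$. Then all $X_j\le b$ and $1/8\le\sum_j\psi_b(X_j)\le1$. So $X\in A_b$, and $\Psi_i(X)\ge\psi_b(X_i)$ for every $i$. In particular $\sum_i\Psi_i(X)\ge1/8$. Lemma \ref{na}(ii) now gives
\begin{equation}\label{cover}
\PP\big(S_n\ge x,\ \|X_+\|_3>b_0\big)\le64e\sum_{b\in\mathcal B,\ b>b_0}\ \sum_i\E\big[\psi_b(X_i^*);\ X_i^*\le b,\ X^{(i)}\in A_b\big].
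\end{equation}

Fix $b$ and $i$, and write $t=\sum_{j\ne i}Y_j$. If $0<X_i^*\le b$ and $X^{(i)}\in A_b$, then $X_i^*\ge x-t$ and $\sum_{j\ne i}k_b(Y_j)\ge x-2b$. The latter inequality says that
\begin{equation}\label{pen}
\exp\Big\{\frac{12(t-x)}b-\sum_{j\ne i}\psi_b(Y_j)\Big\}\ge e^{-24}.
\end{equation}
The left side of (\ref{pen}) is a constant times a product of nondecreasing functions of the $Y_j$. By flatness,
\[
\E\big[\psi_b(X_i^*)\one\{x-t\le X_i^*\le b\}\mid V_i,I_i,X\big]\le D\alpha_i^2\,(t+\beta_i-x)_+/b.
\]
We multiply by the left side of (\ref{pen}) and apply Lemma \ref{na}(i) to $(Y_j)_{j\ne i}$, with $(V_i,I_i)$ fixed. Since $\beta_i\ge0$, the $(b,i)$ term of (\ref{cover}) is at most
\[
C\,\E\Big[\alpha_i^2\,\varphi(\Delta_i)\prod_{j\ne i}e^{-\psi_b(Y_j^*)}\Big]
\le C\,\E\Big[\alpha_i^2\,\E[\varphi(\Delta_i)\mid\F]\prod_{j\ne i}\E\big[e^{-\psi_b(Y_j^*)}\mid\F\big]\Big],
\]
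where we used Harris's inequality given $\F$. If $\beta_j>0$, then $\PP(Y_j^*\ge\beta_j/2\mid\F)\ge1/(2D)$. So the $j$-th factor in the product is at most $\exp\{-c_0(\beta_j/b)^3\}$ for a suitable $c_0$. The product is therefore at most $Ce^{-c_0w_b}$, and summing over $i$ and $b$ finishes the proof.
\end{proof}

\subsection{Summation over the singular levels}

\begin{proposition}\label{sing}
With $c_0$ as in Proposition \ref{dec},
\[
\sum_{b\in\mathcal B,\ b\ \mathrm{singular}}\E\big[e^{-c_0w_b}R_b\big]\le Cp.
\]
\end{proposition}

\begin{proof}
Fix a singular $b\in\mathcal B$. Then either $\theta=\infty$, or $\theta b>99$ and $\kappa<K_1L^2$. Let $K_2\ge2K$ be a constant, to be chosen in Step 2. Let $G_b$ be the whole space if $\theta=\infty$, and otherwise
\[
G_b=\{m(\theta/2)\le x+K_2b,\ \ v(\theta)\le K_2b^2\}\in\F.
\]
In both cases,
\begin{equation}\label{mG}
m(\mu)\le x+K_2b\qquad\text{on $G_b$, for all finite }\mu\in(0,\theta/2].
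\end{equation}
Put $q=\sum_i\alpha_i^2$ and $\chi(y)=\min(y,y^{-1/2})$, with $\chi(0)=0$.

\medskip
\emph{Step 1. We show that on $G_b$,}
\begin{equation}\label{good}
R_b\le C\Big(\sum_i\alpha_i^3+\chi(q)\Big)\PP(T^*\ge x\mid\F).
\end{equation}
Throughout this step all $(V_i,I_i)$ are fixed. If $\sum_j\beta_j\le x$, then $R_b=0$. Otherwise $m(\mu)\to\sum_j\beta_j>x$ as $\mu\to\infty$, and we let $\lambda$ be the least number such that $\lambda\ge24/b$ and $m(\lambda)\ge x+K/\lambda$. We claim that
\begin{equation}\label{lam}
K\le\lambda\,(m(\lambda)-x)\le C\qquad\text{and}\qquad v(\lambda)\le Cb^2 .
\end{equation}
If $\lambda>24/b$, then $\lambda(m(\lambda)-x)=K$. If $\lambda=24/b$, then $\lambda<\theta/4$ and (\ref{mG}) gives $\lambda(m(\lambda)-x)\le24K_2$. This proves the first claim. For the second, if $\lambda\ge\theta/4$, then $v(\lambda)\le16v(\theta)\le16K_2b^2$. If $\lambda<\theta/4$, then (\ref{mG}) and (\ref{der}) give
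\[
K_2b\ge m(2\lambda)-m(\lambda)\ge c\lambda v(\lambda)\ge c\,v(\lambda)/b.
\]

Let $r=1+\lambda\sqrt{v(\lambda)}$. By (\ref{lam}), the interval with centre $m(\lambda)$ and radius $K/\lambda$ lies in $[x,x+C/\lambda]$. So (a) and (\ref{low}) yield
\begin{equation}\label{cl}
\PP(T^*\ge x\mid\F)\ge cZ(\lambda)/r.
\end{equation}
Removing one term lowers $v(\lambda)$ by at most $\lambda^{-2}$. Hence, by (a) and (\ref{up}), $T^*-Y_i^*$ falls in any interval of length $1/\lambda$ with $\PP_\lambda(\cdot\mid\F)$-probability at most $C/r$. Put $u=1/(\lambda b)\le1/24$. Then $\varphi(z)e^{-z/u}\le z_+e^{-z/(2u)}$, and so
\[
\E_\lambda\big[\varphi(\Delta_i)e^{-\Delta_i/u}\mid\F\big]\le Cu/r .
\]
If $\alpha_i>0$, flatness gives
\[
\E\big[e^{\Delta_i/u}\mid\F\big]=\frac{Z(\lambda)}{\E[e^{-\lambda(\beta_i-Y_i^*)}\mid\F]}\le D\,(1+\alpha_i/u)\,Z(\lambda).
\]
The product of the left sides of these two bounds is $\E[\varphi(\Delta_i)\mid\F]$. With (\ref{cl}), we obtain
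\[
R_b\le C\,\PP(T^*\ge x\mid\F)\sum_i\alpha_i^2(\alpha_i+u).
\]
Now $\alpha_i^2u\le\alpha_i^3+u\min(\alpha_i,u)^2$. By (\ref{lam}), $\sum_i\min(\alpha_i,u)^2\le v(\lambda)/b^2\le C$. Since $\min(\alpha_i,u)\ge u\alpha_i/2$, this also gives $u^2q\le C$. Therefore
\[
u\sum_i\min(\alpha_i,u)^2\le\min(q,Cu)\le C\chi(q),
\]
which proves (\ref{good}).

\medskip
\emph{Step 2. We show that}
\begin{equation}\label{bad}
\sum_{b\in\mathcal B,\ b\ \mathrm{singular}}\E[R_b;\,G_b^c]\le Cp.
\end{equation}
For every $b\in\mathcal B$, define
\[
\pi_b=\sum_i\frac{\E\alpha_{i,b}^2}{\PP(X_i\ge-b)},\qquad \Pi_b=\sum_{b'\in\mathcal B,\ b'\ge b}\pi_{b'}.
\]
The denominators are positive, because the mode belongs to the support. Only singular levels with $\theta<\infty$ contribute to (\ref{bad}). Fix such a level, so that $50\le L/2\le\theta b\le L$.

For $\mu\in\{\theta/2,\theta\}$ we have $\varphi(z)\le e^{\mu bz}$. Also $\Delta_i\le(T^*-x)/b+2$ when $\alpha_i>0$. Thus
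\[
R_b\le e^{2L}q\,\min\{Z(\theta/2),Z(\theta)\}.
\]
If $m(\theta/2)>x+K_2b$, then (\ref{der}) gives $Z(\theta/2)\le e^{-K_2L/4}Z(\theta)$. If $v(\theta)>K_2b^2$, then $\theta^2v(\theta)>K_2L^2/4$. By independence, and since $e^y\le1+2y$ on $[0,1]$,
\[
\E_\theta\big[\alpha_i^2e^{\theta^2v(\theta)}\big]\le e^{1+2\kappa}\,\E_\theta\alpha_i^2 .
\]
For $\F$-measurable $\xi\ge0$ we have $\E[\xi Z(\theta)]=\Gamma\,\E_\theta\xi$. It follows that
\[
\E[R_b;\,G_b^c]\le e^{2L}\,\Gamma\,\big(e^{-K_2L/4}+e^{1+2K_1L^2-K_2L^2/4}\big)\,\E_\theta q .
\]
Since $Y_i^*\le2b$ and $\E e^{\theta Y_i^*}\ge e^{-\theta b}\,\PP(X_i\ge-b)$, we have $\E_\theta q\le e^{3L}\pi_b$. Proposition \ref{trunc}(ii) gives $\Gamma\le e^{CL}p$, with $C$ independent of $K_2$. So we can fix $K_2$, depending only on $D$, such that
\begin{equation}\label{err}
\E[R_b;\,G_b^c]\le e^{-L}\pi_b\,p.
\end{equation}

Next we bound $L$ from below. If $V_i\le2b'$, then $\alpha_{i,b'}=(V_i)_+/b'$. If $V_i>2b'$, then $\E[\alpha_{i,b'}^2\mid V_i]\le Db'/V_i$. Put $\zeta(y)=\min(y_+/b,1)^2$. Summing two geometric series and then using flatness, we get
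\[
\sum_{b'\in\mathcal B,\ b'\ge b}\E\alpha_{i,b'}^2\le C\,\E\zeta(V_i)\le C\,\E\zeta(X_i^*)=C\,\E\zeta(Y_i^*).
\]
Tilting can only increase the mean of the nondecreasing function $\zeta$. Since $0\le\zeta\le1$, we obtain
\begin{align*}
\Pi_b&\le C\sum_i\E[\zeta(Y_i^*)\mid Y_i^*\ge-b]\le C\sum_i\E_\theta[\zeta(Y_i^*)\mid Y_i^*\ge-b]\\
&\le C\sum_i\big(\E_\theta\zeta(Y_i^*)+\PP_\theta(Y_i^*<-b)\big)
\le C\sum_i\E_\theta\min(|Y_i^*|/b,1)^2\le C\kappa .
\end{align*}
The last step uses $|Y_i^*|\le2l_i$ and $1/b\le\theta$. As $\kappa<K_1L^2$, we conclude that $L\ge c\sqrt{\Pi_b}$. The numbers $\Pi_b$ are finite and $\pi_b=\Pi_b-\Pi_{2b}$. Hence (\ref{err}) bounds the sum in (\ref{bad}) by
\[
p\sum_{b\in\mathcal B}(\Pi_b-\Pi_{2b})\,e^{-c\sqrt{\Pi_b}}\le p\int_0^\infty e^{-c\sqrt y}\,dy\le Cp.
\]

\medskip
\emph{Step 3. We sum the bounds (\ref{good}).} For $b\in\mathcal B$, let
\begin{gather*}
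N_b=\#\{i:V_i>2b\},\qquad J_b=\#\{i:V_i>2b,\ X_i^*\le b\},\\
w_b^0=\sum_{i:\,0<V_i\le2b}(V_i/b)^3,\qquad q_b^0=\sum_{i:\,0<V_i\le2b}(V_i/b)^2 .
\end{gather*}
Then $\sum_i\alpha_i^3=w_b^0+J_b$, $q=q_b^0+J_b$ and $w_b\ge w_b^0+N_b$. Since $\chi\le1$ and $J_b$ is an integer, $\chi(q)\le\chi(q_b^0)+J_b$. All these quantities are $\F$-measurable, and $T^*\le S_n^*$ at every level. So (\ref{good}) gives
\begin{multline}\label{sum}
\sum_{b\in\mathcal B,\ b\ \mathrm{singular}}\E[e^{-c_0w_b}R_b;\,G_b]\\
\le C\,\E\Big[\sum_{b\in\mathcal B}e^{-c_0N_b}\big(w_b^0e^{-c_0w_b^0}+\chi(q_b^0)+J_b\big);\ S_n^*\ge x\Big].
\end{multline}

Fix $V=(V_1,\dots,V_n)$ and group the levels by the value $j$ of $N_b$. Within a group, the set $\{i:V_i\le2b\}$ does not change. So $w_b^0$ is proportional to $b^{-3}$ and $q_b^0$ to $b^{-2}$, and the sum of $w_b^0e^{-c_0w_b^0}+\chi(q_b^0)$ over the group is at most $C$. The first two terms thus contribute at most $Cp\sum_{j\ge0}e^{-c_0j}\le Cp$ to (\ref{sum}).

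Given $V$, the variable $J_b$ is nonincreasing in the $X_i^*$. By Harris's inequality,
\[
\E[J_b\one\{S_n^*\ge x\}\mid V]\le\PP(S_n^*\ge x\mid V)\sum_{i:\,V_i>2b}\frac{Db}{V_i}.
\]
If $V_i$ is the $j$-th largest coordinate of $V$, then $V_i>2b$ implies $N_b\ge j$. Moreover, the sum of $b/V_i$ over the $b\in\mathcal B$ with $2b<V_i$ is at most $1$. So the third term also contributes at most $Cp\sum_{j\ge1}e^{-c_0j}\le Cp$. Together with (\ref{bad}), this completes the proof.
\end{proof}

\subsection{Comparison of tail probabilities}

We now come to the main result.

\begin{proposition}\label{main}
For each $D\ge1$ there is a constant $C_D$ with the following property. If $X_1,\dots,X_n$ are NA and each $X_i$ is $D$-unimodal, with an arbitrary mode, then for all $x\in\mathbb R$,
\begin{equation}\label{tails}
\PP(S_n\ge x)\le C_D\,\PP(S_n^*\ge x)\qquad\text{and}\qquad\PP(S_n\le x)\le C_D\,\PP(S_n^*\le x).
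\end{equation}
Consequently,
\begin{equation}\label{quasi}
\E f(S_n)\le C_D\,\E f(S_n^*)
\end{equation}
for every nonnegative $f$ whose sublevel sets are intervals, and in particular for every nonnegative monotone $f$. For unimodal marginals the constant is absolute.
\end{proposition}

\begin{remark}
We add three comments.
\begin{itemize}
\item[1.] A constant is needed. If $X_1$ is uniform on $[-1,1]$ and $X_2=-X_1$, then $\PP(S_2\ge0)=1$ and $\PP(S_2^*\ge0)=1/2$. So $C_D\ge2$. We have not tried to optimize $C_D$.
\item[2.] The convex order alone cannot give (\ref{tails}). Let each $X_i$ be uniform on $[0,1]$ with probability $\varepsilon$, and $0$ otherwise. By Jensen's inequality, (\ref{shao}) holds with $S_n$ replaced by the constant $\E S_n^*$. Yet $\PP(S_n^*\ge\E S_n^*)\le n\varepsilon$, which can be arbitrarily small.
\item[3.] We do not know whether (\ref{tails}) holds with an absolute constant for all marginals, or whether it extends to maximal partial sums.
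\end{itemize}
\end{remark}

\begin{proof}
After translating each variable, we may assume that all modes are $0$. Fix $x$, and let $p=\PP(S_n^*\ge x)$. We first show that
\begin{equation}\label{strict}
\PP(S_n>x)\le Cp.
\end{equation}
If $\mathcal B$ contains arbitrarily large regular levels, this follows from (\ref{reg}) by letting $b\to\infty$ along them. Otherwise, let $b_0$ be the largest regular level in $\mathcal B$, or $b_0=0$ if there is none. Every $b\in\mathcal B$ with $b>b_0$ is singular. Propositions \ref{dec} and \ref{sing} give
\[
\PP\big(S_n>x,\ \|X_+\|_3>b_0\big)\le Cp.
\]

It remains to bound $\PP(S_n>x,\ \max_iX_i\le b_0)$. If $b_0>0$, we use (\ref{reg}). If $b_0=0$ and $x\ge0$, the event is empty. Suppose that $b_0=0$ and $x<0$. At level $0$ the essential supremum of $T^*$ is $0>x$, so (\ref{theta}) has a solution, and $L=1$. Thus level $0$ is regular, and (\ref{reg}) applies again. This proves (\ref{strict}).

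Applying (\ref{strict}) at $x-\varepsilon$ and letting $\varepsilon\downarrow0$ gives the first inequality in (\ref{tails}). The second follows on replacing $X$ by $-X$. By monotone limits, both also hold for open half-lines. Finally, each set $\{f>t\}$ is the complement of an interval. So $\PP(f(S_n)>t)\le C_D\,\PP(f(S_n^*)>t)$, and integration over $t>0$ gives (\ref{quasi}).
\end{proof}

\subsection{Nagaev type, semi-exponential and stable bounds}

Proposition \ref{main} turns exact results for independent sums into upper bounds for NA sums. We give three examples.

\begin{proposition}\label{appl}
Let $X_1,X_2,\dots$ have a common $D$-unimodal law, and let every finite subfamily be NA.

(i) Assume that $\E X_1=0$, $\E X_1^2=1$, $\E|X_1|^{2+\delta}<\infty$ for some $\delta>0$, and $\PP(X_1>y)$ is regularly varying with index $-\gamma<-2$. If $x_n\ge\sqrt n$, then
\[
\limsup_{n\to\infty}\frac{\PP(S_n>x_n)}{1-\Phi(x_n/\sqrt n)+n\PP(X_1>x_n)}\le C_D .
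\]

(ii) Assume that $\E X_1=0$ and that $X_1$ has a density $f(y)\sim e^{-|y|^\gamma}$ as $|y|\to\infty$, where $0<\gamma<1$. If $x_n/n^{1/(2-2\gamma)}\to\infty$, then
\[
\limsup_{n\to\infty}\frac{\PP(S_n>x_n)}{n\PP(X_1>x_n)}\le C_D .
\]

(iii) If $X_1$ is strictly stable with index $\gamma\in(0,2]$, then we may take $D=1$, and for all $n$ and $x$,
\[
\PP(S_n\ge n^{1/\gamma}x)\le C_1\,\PP(X_1\ge x).
\]
\end{proposition}

\begin{remark}
Parts (i) and (ii) may be compared with the Fuk--Nagaev and semi-exponential bounds in \cite{Zhang}. Those bounds need only moment conditions and cover maximal partial sums, but they lose a constant factor in the exponent. Under the present assumptions, both the exponent and the order of the prefactor are those of the independent sum.
\end{remark}

\begin{proof}
With $S_n^*$ in place of $S_n$, the ratio in (i) tends to $1$ by \cite[Theorem 1.9]{SVN}, and the ratio in (ii) tends to $1$ by \cite{AVN} (see also \cite{DDS}). Stable laws are unimodal by \cite{Yamazato}, and in (iii) the sum $S_n^*$ has the law of $n^{1/\gamma}X_1$. In each case we apply Proposition \ref{main}.
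\end{proof}

\end{document}
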